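# How Far Is Simple Mixing from Optimal for Randomized Round-Robin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-to-welfare interpolation, introduced by Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn, asks for the best lottery within total variation distance $\alpha$ of an ex-ante fair mechanism. Their algorithm Simple-Mix tosses a coin between the fair mechanism and a welfare maximizer, and it can lose a quarter of the optimum.

We study how much any algorithm can gain over Simple-Mix when the fair mechanism is randomized round-robin, with one random order reused in every round. We assume $n$ agents, additive item values in $[0,1]$, utilitarian welfare, an exact welfare maximizer and a fixed $\alpha\in(0,1)$. With no limit on the number of items, the largest possible gain is $\Theta(n^2)$. With $m$ picks in total, the gain is $O(m^{13/14}\log m)$, so Simple-Mix is asymptotically optimal whenever the maximum welfare is $\Omega(m)$. Finally, an example shows that the exponent $13/14$ cannot be lowered below $5/8$.

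## 1 Introduction

Taking turns is among the oldest ways to divide goods. Early positions are an advantage, so the order is usually drawn by lot. The resulting mechanism, *randomized round-robin* (RRR), treats the agents symmetrically but ignores the strength of their preferences. A planner may therefore wish to depart from it by a limited amount in exchange for welfare.

Høgsgaard et al. [HKM+23] formalize this as *fair-to-welfare interpolation* (FWI). Given a $\lambda$-approximate welfare maximizer, their algorithm $\varepsilon$-Mix obtains a $\lambda(1-\varepsilon)$ fraction of the best feasible welfare, by drawing many fair outcomes and discarding the poor ones. Their Simple-Mix draws at most one and guarantees $\frac34\lambda$. The factor $\frac34$ is attained by RRR with two agents and one item. Yet the two algorithms were hard to tell apart in their experiments on real data.

The possible gain from discarding poor outcomes depends on how much the welfare of RRR fluctuates with the order. Standard concentration inequalities do not directly control this. Moving one agent can change the picks of all the others. Moreover, the later rounds contain no fresh randomness, so the remaining items are correlated with the order in which the agents will return. In this paper, we ask how much these effects can be worth on worst-case valuations.

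### Our Contribution:

Consider $n$ agents, $R$ rounds and $m=nR$ picks, with additive item values in $[0,1]$ and utilitarian welfare. Fix $\alpha\in(0,1)$. The *gap* is the welfare of the best $\alpha$-fair lottery minus that of Simple-Mix with an exact welfare maximizer. Our results are as follows.

- The gap is $O(n^2)$ for every $R$. It is $\Omega(n^2)$ on an instance with polynomially many rounds (Theorem 3.1).
- The gap is $O(m^{13/14}\log m)$, uniformly in $n$ and $R$ (Theorem 4.1). If the maximum welfare is $\Omega(m)$, the guarantee $\frac34\lambda$ therefore improves to $(1-o(1))\lambda$.
- Already with one round, the gap can be $\Omega(n^{5/8}/\log^{1/8}n)$ (Theorem 4.5). Hence no square-root bound holds.

The first result is tight up to a constant. We do not determine the optimal exponent of $m$, which lies in $[5/8,13/14]$. The bounds are asymptotic and are not a numerical account of the experiments in [HKM+23].

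### Additional Related work:

One round of RRR is random serial dictatorship. For this case, Caragiannis and Homrighausen [CH24] bound the variance of the welfare by the product of its mean and the maximum welfare, which permits fluctuations of linear order. They suggest round-robin as a further direction. Large-market results for one round concern objects with many copies [CK10] or admission cutoffs [Vij21]. Round-robin has also been studied under random valuations [MS21], through its price of fairness [BLMS21], and through expected envy [CDL+26]. We know of no earlier bound comparable to ours for arbitrary valuations and a reused order.

We borrow several techniques. The integer barrier in Lemma 3.2 is in the spirit of chip-firing [ALS+89]. Random rounding that makes a balancing network linear in expectation is used in [HT06]. The fingerprints in Lemma 4.4 follow the method of Kleitman and Winston [KW82]. The linear recursion in Section 4.1 is a discrete Edwards–Wilkinson model [EW82].

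## 2 Notation and Framework

Agent $i\in[n]$ has value $v_i(e)\in[0,1]$ for item $e$, and a fixed strict ranking consistent with her values. The welfare $V$ of an allocation is the sum of the values of the items to their owners. Our examples use ties in value, which an arbitrarily small perturbation removes.

To run RRR, draw independent uniform *phases* $x_i\in[0,1)$. Agent $i$ takes her best remaining item at each of the times $x_i,x_i+1,\dots,x_i+R-1$. Equal times are ordered by index. We append enough worthless items to all rankings that the supply never runs out. Let $p^f$ be the distribution of the resulting allocation and let $W=W(x)$ be its welfare.

The solution space is any set of allocations containing the support of $p^f$, and $\mathrm{Opt}$ is its best element. A lottery $p$ is *$\alpha$-fair* if $\mathrm{TV}(p,p^f)\le\alpha$. We write $V(p)$ for its expected welfare and $p^{\mathrm{Opt}}$ for the best $\alpha$-fair lottery. Given a solution $A$ with $V(A)\ge\lambda V(\mathrm{Opt})$, Simple-Mix returns $A$ with probability $\alpha$ and otherwise runs RRR. Call its distribution $p^s$.

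Put $\mathrm{dev}(W)=\mathbb E|W-\mathbb EW|$, and let $D(n,R)$ be the supremum of $\mathrm{dev}(W)$ over all instances with $n$ agents and $R$ rounds. The next lemma shows that, for fixed $\alpha$, the worst-case gap is $\Theta(D(n,R))$.

**Lemma 2.1.** *The gap $\Gamma_\alpha$ satisfies*
$$\tfrac12\min\{\alpha,1-\alpha\}\,\mathrm{dev}(W)\le\Gamma_\alpha\le\tfrac12\,\mathrm{dev}(W).$$
*For every $\lambda\le 1$ we have $V(p^s)\ge\lambda\,(V(p^{\mathrm{Opt}})-\Gamma_\alpha)$.*

*Proof.* Let $w$ be the nondecreasing quantile function of $W$. An $\alpha$-fair lottery shares mass at least $1-\alpha$ with $p^f$. The best one therefore keeps the top $1-\alpha$ mass and puts the rest on $\mathrm{Opt}$, as in [HKM+23, Eq. (6)]. Consequently
$$\Gamma_\alpha=\int_\alpha^1(w(u)-\mathbb EW)\,du .$$
This function of $\alpha$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\mathrm{dev}(W)$. This gives the first claim. The second follows from $V(p^s)\ge\lambda(\alpha V(\mathrm{Opt})+(1-\alpha)\mathbb EW)$. ∎

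All implicit constants below are absolute.

## 3 A Bound Independent of the Number of Items

In this section, we determine the worst-case gap when the number of rounds is unrestricted.

**Theorem 3.1.** *For all $n$ and $R$, we have $D(n,R)\le n^2/4+n/2$. Conversely, there is a polynomial $R_0$ such that, for all $R\ge R_0(n)$,*
$$D(n,R)\ge \frac{n^2}{96\pi}-O(n).$$

The key idea for the upper bound is that the discrepancy between two runs obeys a heat inequality. Since the discrepancy is an integer, it eventually stops spreading.

**Lemma 3.2.** *An agent's utilities under any two orders differ by at most $H+1$, where*
$$H=\min\{\lfloor n/2\rfloor,\ \lceil\sqrt R\,\ln(3m)\rceil\}.$$

The mean absolute deviation is at most half the range, so Lemma 3.2 gives the upper bound in Theorem 3.1.

*Proof of Lemma 3.2.* Let $U_r$ and $U'_r$ be the sets of items taken in the first $r$ rounds of the two runs. For $0\le r,s\le R$, put $\Psi(s,r)=|U'_s\setminus U_r|$. Then $\Psi(0,r)=0$ and $\Psi(s,0)=ns$.

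Let $r,s\ge1$. The difference $\Psi(s,r)-\Psi(s-1,r)$ counts the agents whose $s$-th pick $e'$ in the second run lies outside $U_r$. Such an agent prefers her $r$-th pick $e$ in the first run to $e'$. Hence $e$ was already gone when she took $e'$, and so $e\in U'_s$. The number of agents with $e\in U'_s$ is $\Psi(s,r-1)-\Psi(s,r)$. Therefore
$$2\Psi(s,r)\le\Psi(s-1,r)+\Psi(s,r-1).\tag{1}$$

We compare $\Psi$ with two barriers. First, let $J$ be the set of $n$ consecutive integers ending at $\lfloor n/2\rfloor$, and put $\phi(h)=\sum_{j\in J}(j-h)_+$. The elements of $J$ have nonnegative sum, so $\phi(-s)\ge ns$. Also, for integer $h$,
$$\phi(h-1)+\phi(h+1)\le2\phi(h)+1 .$$
Induction on $r+s$ now gives $\Psi(s,r)\le\phi(r-s)$. Indeed, (1) gives this bound up to an additive $\frac12$, and both sides are integers. Note that $\phi(\lfloor n/2\rfloor)=0$.

Second, let $\theta=R^{-1/2}$. Induction using (1) also gives
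$$\Psi(s,r)\le\frac n\theta\,e^{-\theta(r-s)}(\cosh\theta)^{r+s}\le e\,m\,e^{-\theta(r-s)},$$
which is less than $1$ when $r-s\ge\sqrt R\ln(3m)$.

Thus $U'_s\subseteq U_{s+H}$ whenever $s+H\le R$. The item an agent takes in round $s+H+1$ of the first run was therefore available to her in round $s$ of the second. Summing over $s$, her first utility exceeds her second by at most $H+1$. The reverse bound follows by symmetry. ∎

### 3.1 The quadratic bound is tight

We construct an instance in which two agents repeatedly compete for items. The small effect of their positions accumulates along a line formed by the other agents.

**Listed items.** Fix a list of items, each *offered* to a set of agents. Every agent ranks the items offered to her in list order. Next she ranks $R$ private items, and then everything else. We take $R$ at least as large as the length of the list.

The outcome can be computed by scanning the list. Let the *load* $\ell_i$ be the number of items assigned to $i$ so far. Assign each item to the agent with the smallest $\ell_i+x_i$ among those to whom it is offered, and schedule it at that time. Every earlier item offered to that agent is then scheduled at an earlier time. By induction over time, this schedule is the run of RRR.

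**Gates.** Let $M$ be the total number of gates that we will use. A *gate* $(a,b)$ has its own fair bit $o\in\{0,1\}$ and appends the following items to the list, in this order:

1. $o$ items offered to $a$ alone;
2. $2M$ items offered to both $a$ and $b$;
3. $1-o$ items offered to $a$ alone, and one offered to $b$ alone;
4. for every other agent, $M+1$ items offered to her alone.

The bits are part of the instance, and we will fix them at the end. Define
$$\psi=\sin\big(2\pi(x_n-x_{n-1})\big),\qquad u_i=24\pi\,\mathbb E[\psi\,\ell_i],$$
where the expectation is over both the phases and the bits.

**Claim 3.3.** *A gate $(a,b)$ preserves $u_a+u_b$ and every other coordinate of $u$. If $\{a,b\}\ne\{n-1,n\}$, it makes $u_a=u_b$. The gate $(n-1,n)$ makes $u_{n-1}-u_n=12$.*

*Proof.* Subtract $M+1$ from all loads after each gate. This changes no comparison, and it does not change $u$ because $\mathbb E\psi=0$. A gate then preserves $\ell_a+\ell_b$ and all other loads.

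Suppose inductively that all loads lie in $[-t,t]$ after $t<M$ gates. In Step 2, each item goes to the agent with the smaller $\ell_i+x_i$. So $2M$ items suffice to bring these two quantities within distance less than $1$, where they remain. After Step 2, the difference $d=\ell_a-\ell_b$ therefore lies in $\{0,1\}$ if $x_a<x_b$, and in $\{-1,0\}$ otherwise. At the end of the gate the difference is $d-o$. Each of the two loads is thus within $1$ of their previous average, which maintains the induction.

Condition on the phases and the earlier bits. The bit $o$ makes the parity of $d$ uniform, so $d-o$ has conditional mean $\mathbf 1\{x_a<x_b\}-1$. Hence, after the gate,
$$u_a-u_b=24\pi\,\mathbb E\big[\psi\,\mathbf 1\{x_a<x_b\}\big].$$
If $\{a,b\}\neq\{n-1,n\}$, the indicator does not depend on one of $x_{n-1},x_n$, and integrating over that phase gives $0$. For $(a,b)=(n-1,n)$, the expectation is $\int_0^1(1-z)\sin(2\pi z)\,dz=1/(2\pi)$. ∎

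*Proof of the lower bound in Theorem 3.1.* We may assume that $n$ is large. Put $k=n-2$. For $1\le j<k$, let *step $j$* consist of the four gates
$$(j,j+1),\quad(n-1,n),\quad(j+1,n-1),\quad(j,n).$$
Let $\mu$ be the average of $u_j,u_{j+1},u_{n-1},u_n$ before the step. By Claim 3.3, the step sets
$$u_j=u_n=\mu-3,\qquad u_{j+1}=u_{n-1}=\mu+3.\tag{2}$$

For $1\le j<k$, define $y^{(j)}\in\mathbb R^n$ by
$$y^{(j)}_i=\begin{cases}2i-3,& i\le j,\\ 2i+1,& j<i\le k,\end{cases}\qquad y^{(j)}_{n-1}=2j+3,\qquad y^{(j)}_n=2j-3 .$$
Applied to $y^{(j)}$, step $j\pm1$ has $\mu=2(j\pm1)$ and produces $y^{(j\pm1)}$. A *sweep* consists of the steps $2,3,\dots,k-1,k-2,\dots,1$. It fixes $y^{(1)}$, and hence also the vector $y$ obtained by subtracting the mean of $y^{(1)}$ from every coordinate. For $i\le k$ we have $y_i=2i-n+O(1)$.

We next show that repeated sweeps take $u$ from $0$ to near $y$. The vector $z=u-y$ has sum zero and initial Euclidean norm $O(n^{3/2})$. By (2), each step acts on $z$ as the orthogonal projection that averages four coordinates.

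Suppose that a sweep decreases $\|z\|^2$ by $\Delta$. Then $\Delta$ is the sum of the squared lengths of fewer than $2n$ moves, so $z$ stays within $\sqrt{2n\Delta}$ of its starting value. Two coordinates that are averaged together therefore started within $2\sqrt{2n\Delta}$ of each other. Such pairs connect all $n$ coordinates, so $\|z\|^2\le8n^4\Delta$ at the start of the sweep. It follows that $\|z\|\le1$ after $O(n^4\log n)$ sweeps. The resulting list has polynomial length.

Finally, let each agent $i$ with $n/2<i\le k$ have value $1$ for the listed items offered to her. Let all other values be $0$. Up to an additive constant, $W$ is the total final load of these agents, so
$$\mathbb E[\psi W]=\frac1{24\pi}\sum_{n/2<i\le k}u_i=\frac{n^2}{96\pi}-O(n).$$
Fix bits for which the conditional expectation is at least this large. Since $\mathbb E\psi=0$ and $|\psi|\le1$, the resulting instance has $\mathrm{dev}(W)\ge\mathbb E[\psi W]$. ∎

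## 4 Simple Mixing in Large Markets

Theorem 3.1 says nothing when there are many agents and few rounds, as is typical when papers are assigned to reviewers. In this section, we prove a bound that is sublinear in the number of picks in every regime.

**Theorem 4.1.** *For all $n$ and $R$ with $m=nR\ge2$, we have $D(n,R)=O(m^{13/14}\log m)$.*

**Remark 4.2.** If $V(\mathrm{Opt})\ge cm$, then $V(p^{\mathrm{Opt}})\ge\alpha cm$. Lemma 2.1 then gives
$$V(p^s)\ge\lambda\Big(1-O\Big(\frac{\log m}{\alpha c\,m^{1/14}}\Big)\Big)V(p^{\mathrm{Opt}}).$$

If $R>m^{1/7}$, Lemma 3.2 already gives $D(n,R)=O(m\log m/\sqrt R)$, which suffices. So assume $R\le m^{1/7}$, and set
$$b=\lceil m^{1/14}\rceil,\qquad a=\lceil b^3/R\rceil,\qquad B=a^2,\qquad g=ab .$$
Since $R\le b^2$, we have $b^3\le aR\le2b^3$.

Divide time into *slots* $[(t-1)/B,\,t/B)$ for $1\le t\le RB$. Agent $i$ picks in the slots with one residue $c_i$ modulo $B$, and the $c_i$ are independent and uniform. In this section, $U_t$ denotes the set of items taken in the first $t$ slots. Define $\overline W\ge W$ by crediting each pick with the best value available to its agent at the *start* of its slot.

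The key idea is that $\overline W$ bounds the welfare of all nearby orders, while exceeding $W$ only slightly on average. The next two lemmas make this precise.

**Lemma 4.3.** *If $x$ and $x'$ differ in $k$ coordinates, then $W(x')\le\overline W(x)+2kR^2B$.*

**Lemma 4.4.** *We have $\mathbb E[\overline W-W]=O((m/b)\log m)$.*

*Proof of Theorem 4.1.* Let $d_H$ denote Hamming distance, and put
$$\Phi(x')=\min_x\{\overline W(x)+2R^2B\,d_H(x,x')\}.$$
This function depends only on the relative positions of the coordinates and the slot boundaries, so it is measurable. Lemma 4.3 gives $W\le\Phi\le\overline W$.

Changing one coordinate changes $\Phi$ by at most $2R^2B$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\Phi\le n(R^2B)^2$. By Lemma 4.4,
$$\mathrm{dev}(W)\le\sqrt n\,R^2B+2\,\mathbb E[\overline W-W]\le4\sqrt m\,b^6+O\Big(\frac mb\log m\Big)=O(m^{13/14}\log m).\qquad∎$$

We now prove the two lemmas.

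*Proof of Lemma 4.3.* Run both processes on one time axis, and let $U$ and $U'$ be their current sets of taken items. Suppose an unchanged agent takes $e$ under $x$ and $e'$ under $x'$. If $e$ enters $U\setminus U'$, then she prefers $e'$ to $e$. So $e'$ was already in $U$, and it now leaves $U\setminus U'$. Hence only the $kR$ picks made under $x$ by changed agents can increase $|U\setminus U'|$, and $|U_t\setminus U'_t|\le kR$ for every $t$.

Consider a pick made under $x'$ by an unchanged agent in slot $t$. Its value is at most its credit in $\overline W(x)$, unless the item belongs to $U_{t-1}\setminus U'_{t-1}$. There are at most $kR$ such exceptions in each of the $RB$ slots. The changed agents contribute at most $kR$ more. ∎

For Lemma 4.4, we must show that an agent rarely loses her last good item just before her turn. The time at which this item disappears can depend on her own phase, through her earlier picks. We handle this dependence by a union bound over short summaries of the run.

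*Proof of Lemma 4.4.* Fix $\theta\in[0,1]$, and let $P_i=\{e:v_i(e)>\theta\}$, which is a prefix of $i$'s ranking. Call $i$ *blocked* if $P_i$ is exhausted and its last remaining item is taken by another agent, in a slot in which $i$ also picks.

If a pick has credit above $\theta$ and value at most $\theta$, its agent is blocked. Each agent has at most one such pick. Integrating over $\theta$, it suffices to show that the expected number of blocked agents is $O((m/b)\log m)$.

*Step 1: approximating the taken items.* We build nested sets $Q_t\subseteq U_t$, starting from $Q=\emptyset$. At the end of slot $t$, repeat the following as long as possible. Choose the lowest-indexed agent $i$ whose $b$ best items outside $Q$ all lie in $U_t$, add those items to $Q$, and record $(i,t)$. Let $Q_t$ be the resulting set.

There are at most $m/b$ records, and their sequence determines every $Q_t$. By construction,
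$$\text{every prefix of a ranking that lies in }U_t\text{ has fewer than }b\text{ items outside }Q_t.\tag{3}$$

*Step 2: locating each pick.* Say that agent $k$ has *reached* item $e$ at slot $t$ if fewer than $b$ of the items she prefers to $e$ lie outside $Q_t$. This property is monotone in $t$ and is determined by the records. By (3), an agent who takes $e$ in slot $t$ has reached it at slot $t$. Also, at any slot $t$, an agent has reached at most $b$ items outside $U_t$.

Let $t_e$ be the first slot at which more than $g$ agents have reached $e$, or $RB+1$ if there is none. Let $K_e$ be the set of agents who reach $e$ before $t_e$, so that $|K_e|\le g$. Call $e$ *late* if it is taken in slot $t_e+g$ or afterwards.

Consider the triples $(k,t,e)$ in which $k$ has reached $e$ at slot $t$ and $e\notin U_t$. There are at most $nRBb$ of them, and each late item accounts for at least $g^2$. So at most $mBb/g^2=m/b$ items are late.

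The *fingerprint* of the run consists of the records and the late items, each with the slot in which it is taken. An agent only ever takes one of her top $m$ items, so at most $nm$ items can appear in any run. The set $\mathcal F$ of possible fingerprints therefore satisfies
$$\ln|\mathcal F|=O((m/b)\log m).\tag{4}$$
Every taken item $e$ is taken either by an agent in $K_e$, or in one of at most $g$ slots specified by the fingerprint. These slots are the recorded one if $e$ is late, and $t_e,\dots,t_e+g-1$ otherwise.

*Step 3: locating the last good item.* Suppose $i$ is blocked, and the last item $e$ of $P_i$ is taken in slot $T$. Let $s_i$ be the first slot with $|P_i\setminus Q_{s_i}|<b$. By (3), $s_i\le T$. If $s_i<T$, then $e$ is one of the fewer than $b$ items of $P_i\setminus Q_{s_i}$.

Apply Step 2 to each of these items. We conclude that the fingerprint determines a set $C_i$ of at most $bg$ residues, including that of $s_i$, and a set $N_i$ of at most $bg$ agents other than $i$, such that
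$$i\text{ is blocked}\ \Longrightarrow\ c_i\in C_i\cup\{c_k:k\in N_i\}.\tag{5}$$
If $s_i$ does not exist, take both sets to be empty.

*Step 4: the union bound.* Fix $F\in\mathcal F$ and its sets $C_i,N_i$, without conditioning on $F$ being the fingerprint of the run. Let $Y_F$ count the agents that satisfy the right side of (5).

Choose an independent uniformly random subset $I\subseteq[n]$. Let $Y'_F$ count the agents $i\in I$ with $c_i\in C_i\cup\{c_k:k\in N_i\setminus I\}$. Then $\mathbb E_I Y'_F\ge Y_F/4$. Given $I$ and the residues outside $I$, the events counted by $Y'_F$ are independent, and each has probability at most $2bg/B$. Jensen's inequality gives
$$\mathbb E\exp(Y_F/4)\le\mathbb E\exp(Y'_F)\le\exp(4nbg/B)\le\exp(4m/b).$$
By (5), the number of blocked agents is at most $\max_F Y_F$. Finally,
$$\mathbb E\max_{F}Y_F\le4\ln\sum_{F\in\mathcal F}\mathbb E\exp(Y_F/4)\le4\ln|\mathcal F|+16m/b,$$
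and (4) completes the proof. ∎

### 4.1 The gap can exceed the square root of the market size

One might expect the welfare to fluctuate like a sum of $m$ independent terms. This fails even for $R=1$, where $m=n$.

**Theorem 4.5.** *For all sufficiently large $n$ and every $R\ge1$, we have $D(n,R)=\Omega(n^{5/8}/\log^{1/8}n)$.*

The idea is to arrange the items in a grid where delays are passed on by averaging, so that one delay affects many agents.

*Proof.* In this proof, let $b=\lceil C\ln n\rceil$ for a large constant $C$, and let $L=\lfloor\sqrt{n/(120b)}\rfloor$ and $h=5bL$.

*The items and types.* A *cell* is an integer pair $(i,j)\in[-L,L]^2$ with $i+j\ge0$. Each cell holds $2b$ items. There are $4L+2$ types of agents, one for each row and one for each column. An agent of row $i$ ranks the cells $(i,j)$ by increasing $j$, and an agent of column $j$ ranks the cells $(i,j)$ by increasing $i$. After these cells, every agent ranks $R$ private items. For $i\ge0$, agents of row $i$ have value $1$ for the items in the cells $(i,j)$ with $j\le i$. All other values are $0$.

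*Poisson arrivals.* First let the types arrive as independent rate-one Poisson processes, with one pick per arrival. Let $T(i,j)$ be the time at which cell $(i,j)$ is emptied, with $T=0$ on the line $i+j=-1$.

Explore the cells by increasing $i+j$. When we come to $(i,j)$, let $\tau$ and $\tau'$ be the times by which the earlier cells of its row and of its column are all empty. The two arrival processes have been revealed only up to these times. By the strong Markov property, the cell receives a fresh Poisson stream with cumulative intensity $(t-\tau)_++(t-\tau')_+$. Hence the variables
$$\xi_{ij}=(T(i,j)-\tau)_++(T(i,j)-\tau')_+$$
are independent, and each is distributed as a sum of $2b$ independent standard exponentials. If $\xi_{ij}>|\tau-\tau'|$, then $T(i,j)=(\tau+\tau'+\xi_{ij})/2$, and this exceeds both $\tau$ and $\tau'$.

*Linearization.* Define $\tilde T$, with the same boundary values, by
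$$\tilde T(i,j)=\tfrac12\big(\tilde T(i-1,j)+\tilde T(i,j-1)+\xi_{ij}\big).$$
Let $\beta(r,s)=\binom{r+s}{r}2^{-r-s}$ for $r,s\ge0$, and $\beta(r,s)=0$ otherwise. Then
$$\tilde T(i,j)=\tfrac12\sum_{(k,l)}\beta(i-k,j-l)\,\xi_{kl}.$$
The difference $\tilde T(i-1,j)-\tilde T(i,j-1)$ has mean zero, and the squares of its coefficients sum to at most
$$\sum_{s\ge0}4^{-s-1}\sum_r\left(\binom sr-\binom s{r-1}\right)^2=\frac12\sum_{s\ge0}\frac{4^{-s}}{s+1}\binom{2s}{s}=1 .$$
By Bernstein's inequality for exponential variables, this difference exceeds $b$ in absolute value with probability $e^{-\Omega(b)}$. Likewise, $\xi_{ij}\notin(b,3b)$ with probability $e^{-\Omega(b)}$.

Call the run *good* if neither event occurs at any cell. For large $C$, the run is good with probability $1-o(1)$. In a good run, induction on $i+j$ gives $T=\tilde T\le h$ at every cell.

*The fluctuation.* Let $X$ be the welfare of the arrivals in $[0,h]$. For $i\ge0$, let $N_i(t)$ count the arrivals of row $i$ up to time $t$. Let $\tau_i$ be the time at which the items valued by that row run out, capped at $h$. Then $X=\sum_{i=0}^L N_i(\tau_i)$.

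The $\tau_i$ are stopping times and the martingales $N_i(t)-t$ are orthogonal. Thus
$$\mathbb E\Big(X-\sum_i\tau_i\Big)^2\le(L+1)h=O(n).\tag{6}$$
In a good run, $\sum_i\tau_i$ equals
$$Z=\sum_{i=0}^L\tilde T(i,i)=\tfrac12\sum_{(k,l)}G(k,l)\,\xi_{kl},\qquad\text{where }G(k,l)=\sum_{i=0}^L\beta(i-k,i-l).$$

Suppose $0\le k,l\le L/2$ and $|k-l|\le\sqrt L$. By Stirling's formula, every term of $G(k,l)$ with $i\ge3L/4$ is $\Omega(L^{-1/2})$. So $G=\Omega(\sqrt L)$ on $\Omega(L^{3/2})$ cells, and the standard deviation $\sigma$ of $Z$ satisfies
$$\sigma=\Omega(b^{1/2}L^{5/4})=\Omega(n^{5/8}/\log^{1/8}n).$$

Let $(X',Z')$ come from an independent run. Then $Z-Z'$ is a weighted sum of independent Laplace variables, so its fourth moment is at most six times the square of its second moment. The Paley–Zygmund inequality gives $\mathbb P(|Z-Z'|\ge\sigma)\ge1/24$. Now use (6) and $\sqrt n=o(\sigma)$. With probability at least $1/24-o(1)$,
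$$\text{both runs empty every cell by time }h,\quad\text{and}\quad|X-X'|\ge\sigma/2.\tag{7}$$

*Fixing the population.* Event (7) depends only on the first $h$ time units of each run. We may therefore realize the two runs as the two halves of one arrival process on $[0,2h]$, each half using its own copy of the items.

The expected number of arrivals is $2h(4L+2)\le n/2$, so there are at most $n$ with probability $1-o(1)$. Hence we can fix the number of arrivals of each type, with total at most $n$, so that (7) has conditional probability at least $1/25$. These arrivals are our agents. We add agents who want only private items, all of value zero, to make exactly $n$.

Given these numbers, the arrival times are independent and uniform on $[0,2h]$. Sorting by arrival time gives a uniformly random order. Sorting after a cyclic shift by $h$ gives another. On event (7), RRR has welfare $X$ under the first order and $X'$ under the second, since all later picks are worthless. By the triangle inequality, $2\,\mathrm{dev}(W)\ge\sigma/50$. ∎
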